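# Decompounding: the exact range of the plug-in central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchmann and Grübel showed that the plug-in estimator for the base distribution of a Poisson sum of positive summands is asymptotically normal in a supremum norm with a sufficiently strong exponential weight. We give a necessary and sufficient condition on this weight, for known or unknown rate. We then show that, for every base distribution, no weight is needed on an interval of length proportional to the sample size $n$. If the critical weight exponent is positive and the continuous part of the base distribution has a Fourier transform vanishing at infinity, we find the exact constant of proportionality $\kappa$. Asymptotic normality holds on $[0,\xi n]$ for $\xi<\kappa$, and for $\xi>\kappa$ the error grows exponentially at an explicit rate.

*Key words and phrases.* Compound Poisson distribution, plug-in estimator, asymptotic normality, empirical Laplace transform, large deviations.

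## 1. Introduction

An insurer who records only the total amount claimed in each period observes independent copies $Y_1,\dots,Y_n$ of a random sum $X_1+\dots+X_N$. Here $N$ is Poisson with mean $\lambda>0$ and independent of the $X_i$, which are independent with distribution $P$ on $(0,\infty)$. The observations have distribution
$$Q=e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!}P^{\star k}.\tag{1}$$
Decompounding is the estimation of the distribution function $F$ of $P$ from such data.

Buchmann and Grübel (2003) inverted (1) by a logarithmic convolution series and inserted the empirical distribution. This gives an estimator $F_n$ without tuning parameters. Their Theorem 2 states that, for known $\lambda$, the process $\sqrt n(F_n-F)$ has a Gaussian limit in the norm $\sup_xe^{-\tau x}|f(x)|$, provided that $\tau>0$ and
$$\int e^{-\tau x}P(dx)<\frac{\log2}{\lambda}.\tag{2}$$
Bøgsted and Pitts (2010) extended this weighted theorem to other counting distributions.

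Much later work uses regularized transform inversion instead; see van Es, Gugushvili and Spreij (2007), Nickl and Reiß (2012) and den Boer and Mandjes (2017), and Jacobovic and Kobzantsev (2026) for a recent application. The strongest published functional limit theorem that we know of is due to Coca (2018). He obtains an efficient limit in the unweighted norm for a spectral estimator with several tuning sequences. He allows two-sided jumps and an unknown rate and drift. He assumes that the atoms lie on a lattice, that there is no singular continuous part, and that logarithmic continuity and moment conditions hold.

These results leave open whether the series estimator really needs the weight, and how far out it can be trusted. We prove three theorems, each for known and for unknown $\lambda$.

1. For every $P$, condition (2) can be replaced by an explicit condition that is necessary and sufficient. For continuous $P$ this is (2) itself. For purely atomic $P$ no weight is needed.
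2. For every $P$, the *unweighted* limit theorem holds on $[0,\xi n]$ for some $\xi>0$. Condition (2) gives unweighted convergence only on fixed intervals. If the critical weight exponent is positive, the order $n$ cannot be improved.
3. If the critical exponent is positive and the continuous part of $P$ has a Fourier transform vanishing at infinity, we determine the critical value of $\xi$ and the exponential growth rate of the error beyond it.

As a consequence, when $P$ has a finite mean, $F_n$ stopped at the largest observation satisfies the unweighted theorem on the whole half line, with no condition on atoms or continuity.

The breakdown of $F_n$ is caused by zeros of the empirical Laplace transform at exponentially large frequencies. This frequency scale is familiar from Csörgő and Totik (1983). The use of Kronecker's theorem to produce zeros of exponential polynomials goes back to Bohr; see Moreno (1973). The passage from a zero to a large error follows an idea from prime number theory; see Pintz (1980). The weighted norms and the series calculus are those of Buchmann and Grübel.

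Section 2 states the results and Section 3 contains examples. The proofs occupy Sections 4–6. Section 7 treats the stopped estimator and lists what remains open.

## 2. Main results

All measures live on $[0,\infty)$ and may be signed. We write $\mu(x)=\mu([0,x])$, $\tilde\mu(\theta)=\int e^{-\theta x}\mu(dx)$ and $\exp(\mu)=\sum_{k\ge0}\mu^{\star k}/k!$. For $\tau\ge0$ let
$$|\mu|_\tau=\int e^{-\tau x}|\mu|(dx),\qquad \|f\|_\tau=\sup_{x\ge0}e^{-\tau x}|f(x)|.$$
The second norm is applied to a measure through $x\mapsto\mu(x)$. The space $D(\tau)$ consists of the càdlàg functions $f$ for which $e^{-\tau x}f(x)$ has a finite limit at infinity. It carries the norm $\|\cdot\|_\tau$ and the ball $\sigma$-field.

Put $\pi_j=\delta_{Y_j}$ if $\lambda$ is unknown, and $\pi_j=e^{-\lambda}\delta_0+1_{\{Y_j>0\}}\delta_{Y_j}$ if $\lambda$ is known. Let $Q_n=n^{-1}\sum_j\pi_j$ and $q_n=Q_n(\{0\})$, and let $Q_n^\circ=Q_n-q_n\delta_0$. Define
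$$\lambda_n=-\log q_n,\qquad \nu_n=\sum_{k\ge1}\frac{(-1)^{k+1}}{k\,q_n^k}(Q_n^\circ)^{\star k},\qquad F_n(x)=\frac{\nu_n(x)}{\lambda_n},\tag{3}$$
with $F_n=0$ if $q_n\in\{0,1\}$. On each bounded interval the series has only finitely many nonzero terms. For known $\lambda$ this is the estimator in Theorem 2 of Buchmann and Grübel. For unknown $\lambda$ it extends their estimator for integer data. All statements below cover both versions.

The finite measure $R=\exp(\lambda\delta_0-\lambda P)$ is the convolution inverse of $Q$. Put $E_n=Q_n-Q$, $\Delta_n=R\star E_n$ and
$$Z_n(x)=\frac{\sqrt n}{\lambda}\bigl(\Delta_n(x)-(1-F(x))\Delta_n(0)\bigr).\tag{4}$$
This is a bounded linear image of the empirical process. By Donsker's theorem it converges in distribution in $D(0)$ to a tight centered Gaussian process $Z$. The covariance of $Z(x)$ and $Z(x')$ is that of $\int f_x\,d\pi_1$ and $\int f_{x'}\,d\pi_1$, where
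$$\lambda f_x(y)=R(x-y)-e^\lambda(1-F(x))1_{\{y=0\}},\qquad R(u)=0\text{ for }u<0.$$
For known $\lambda$, $Z$ is the limit found by Buchmann and Grübel. For unknown $\lambda$ it agrees with the efficient limit of Coca (2018) when his assumptions hold.

Write $P=P_d+P_c$ and $Q=Q_d+Q_c$ for the decompositions into atomic and continuous parts, so that $Q_d=\exp(\lambda P_d-\lambda\delta_0)$. Let
$$d(\tau)=\inf_{t\in\mathbb R}|\tilde Q_d(\tau+it)|.$$
The condition that replaces (2) is
$$\tilde Q_c(\tau)<d(\tau).\tag{5}$$

**Theorem 1.** *Let $\lambda>0$, $P$ and $\tau\ge0$ be arbitrary.*

(a) *If (5) holds, then $\mathbb P(F_n\in D(\tau))\to1$ and*
$$\|\sqrt n(F_n-F)-Z_n\|_\tau=O_{\mathbb P}(n^{-1/2}\log n).$$

(b) *If $\tilde Q_c(\tau)>d(\tau)$, then $\mathbb P(\|F_n\|_\tau=\infty)\to1$. If $\tilde Q_c(\tau)=d(\tau)$, the lower limit of this probability is at least $1/2$.*

*Hence $\sqrt n(F_n-F)$ converges in distribution in $D(\tau)$ if and only if (5) holds, and the limit is then $Z$.*

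The function $d$ is positive, continuous and nondecreasing (Lemma 5), and $\tilde Q_c$ decreases to $0$. So the *critical exponent*
$$\tau_*=\inf\{\tau\ge0:\text{(5) holds}\}$$
is finite. If $\tau_*>0$, then $\tilde Q_c(\tau_*)=d(\tau_*)$ and $\tilde Q_c>d$ on $[0,\tau_*)$.

We now remove the weight, and ask for which $\xi>0$ we have
$$\sup_{x\le\xi n}\bigl|\sqrt n\,(F_n(x)-F(x))-Z_n(x)\bigr|=O_{\mathbb P}(n^{-1/2}\log n).\tag{6}$$

**Theorem 2.** (a) *For every $\lambda$ and $P$ there is a $\xi>0$ for which (6) holds.*

(b) *If $\tau_*>0$, there is a $\xi<\infty$ with $\mathbb P\bigl(\sup_{x\le\xi n}|F_n(x)-F(x)|\ge e^n\bigr)\to1$.*

To locate the transition, let
$$b(u)=\log\frac1{2\pi}\int_0^{2\pi}e^{u\cos\varphi}\,d\varphi,\qquad B(s,\sigma)=\int b(se^{-\sigma y})\,Q_c(dy).$$
For $0<\sigma<\tau_*$ and $\xi>0$ define
$$\begin{gathered}J(\sigma)=\sup_{s\ge0}\bigl(s\,d(\sigma)-B(s,\sigma)\bigr),\\ \kappa=\inf_{0<\sigma<\tau_*}\frac{J(\sigma)}\sigma,\qquad \psi(\xi)=\sup_{0<\sigma<\tau_*}\bigl(\sigma\xi-J(\sigma)\bigr).\end{gathered}\tag{7}$$

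**Theorem 3.** *Assume that $\tau_*>0$ and that $\int e^{itx}P_c(dx)\to0$ as $|t|\to\infty$. Then $0<\kappa<\infty$.*

(a) *If $\xi<\kappa$, then (6) holds.*

(b) *If $\xi>\kappa$, then $\psi(\xi)>0$ and*
$$\frac1n\log\sup_{x\le\xi n}|F_n(x)-F(x)|\to\psi(\xi)\qquad\text{in probability.}$$

The Fourier condition holds for every mixture of an atomic and an absolutely continuous distribution.

Informally, zeros of $\tilde Q_n$ with real part near $\sigma$ appear at height about $e^{nJ(\sigma)}$, and each contributes about $e^{\sigma x-nJ(\sigma)}$ to $F_n(x)$. Theorem 3 says that the largest such contribution gives the size of the error.

## 3. Examples

With $v(\tau)=\sup_t\int(1-\cos tx)e^{-\tau x}P_d(dx)$, condition (5) reads
$$\lambda\tilde P_c(\tau)<\log\bigl(1+e^{-\lambda v(\tau)}\bigr).\tag{8}$$
We have $v(\tau)\le2\tilde P_d(\tau)$ and $\log(1+e^{-2a})=\log2-a+\log\cosh a$. Thus (8) follows from
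$$\lambda\tilde P(\tau)<\log2+\log\cosh\bigl(\lambda\tilde P_d(\tau)\bigr),$$
and in particular from (2). So Theorem 1 contains Theorem 2 of Buchmann and Grübel.

If $P$ is purely atomic, (8) holds with $\tau=0$ for every $\lambda$, whatever the positions of the atoms. If $P$ is continuous, (8) is (2), and $\tau_*>0$ exactly when $\lambda>\log2$.

The function $b$ is convex, $b'$ increases from $0$ to $1$ on $[0,\infty)$, and $b(u)\le u^2/4$. The last inequality gives
$$J(\sigma)\ge\frac{d(\sigma)^2}{\tilde Q_c(2\sigma)}\ge d(0)^2.\tag{9}$$
Take $\lambda=2$ and standard exponential claims. Then the weighted theorem holds exactly for $\tau>2/\log2-1\approx1.89$. Here $d\equiv e^{-2}$ and
$$\tilde Q_c(2\sigma)=e^{-2}\bigl(e^{2/(1+2\sigma)}-1\bigr)\le e^{-2}/\sigma,$$
so (9) gives $\kappa\ge e^{-2}$. The unweighted theorem therefore holds on $[0,0.135\,n]$.

## 4. Proof of Theorem 1

We abbreviate "on events whose probability tends to one" to w.h.p. The letters $c,C$ denote positive constants that do not depend on $n$ or $k$. Both norms decrease in $\tau$, and
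$$|\mu\star\nu|_\tau\le|\mu|_\tau|\nu|_\tau,\qquad\|\mu\star\nu\|_\tau\le|\mu|_\tau\|\nu\|_\tau,\qquad\|\mu\|_\tau\le|\mu|_\tau.\tag{10}$$

We may assume $0<q_n<1$. Let $M=\lambda P-\lambda\delta_0$ and $M_n=\nu_n-\lambda_n\delta_0$. Then $\tilde M=\log\tilde Q$ and $\tilde M_n=\log\tilde Q_n$ at large real arguments. The series identities below follow by comparing Laplace transforms there.

Put $\rho_n=M_n-M-\Delta_n$. Since $\lambda_n(F_n-F)=(M_n-M)-(1-F)\,(M_n-M)(0)$, we have
$$\sqrt n(F_n-F)-Z_n=\Bigl(\frac\lambda{\lambda_n}-1\Bigr)Z_n+\frac{\sqrt n}{\lambda_n}\bigl(\rho_n-(1-F)\rho_n(0)\bigr).\tag{11}$$
The first term on the right is $O_{\mathbb P}(n^{-1/2})$ in $\|\cdot\|_0$. So all the positive statements reduce to showing that $\rho_n$ is $O_{\mathbb P}(n^{-1}\log n)$ in the relevant norm.

Let $\mathcal A$ be the set of atoms of $Q$. Let $Q_{n,d}$ and $Q_{n,c}$ be the restrictions of $Q_n$ to $\mathcal A$ and to its complement, and put $S_n=\tilde Q_{n,c}$. By the law of large numbers and Scheffé's theorem,
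$$|Q_{n,d}-Q_d|_0\to0\qquad\text{almost surely.}\tag{12}$$

The first lemma bounds a degenerate V-process whose order may grow with $n$. See Minsker and Yao (2026) for inequalities for general U-processes of growing order.

**Lemma 4.** *For $1\le k\le n$,*
$$\mathbb E\|E_n^{\star k}\|_0\le\sqrt2\,(2+k\log_2n)\bigl(15\sqrt{k/n}\bigr)^k.$$

*Proof.* Let $\chi_j=\pi_j-Q$, so that $|\chi_j|_0\le2$, and put $L=2+k\log_2n$. For $I\subset\{1,\dots,n\}$ and $0\le l\le k$, let $e_l(I)$ be the sum, over all $l$-element sets $A$ disjoint from $I$, of the convolution of the $\chi_j$, $j\in A$. We first show that
$$\mathbb E\|e_l(I)\|_0\le L\,2^l\,n^{l/2}/\sqrt{l!}.\tag{13}$$

By multilinearity and Jensen's inequality we may replace $\chi_j$ by $\epsilon_j(\pi_j-\pi_j')$, where the $\pi_j'$ are independent copies and the $\epsilon_j$ are independent random signs. Condition on the $\pi_j,\pi_j'$ and multiply out. This gives $2^l$ sums of the form $\sum_Ac_A\epsilon_A\delta_{y_A}$, with $|c_A|\le1$ and $\epsilon_A=\prod_{j\in A}\epsilon_j$.

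If the sets $A$ are ordered by $y_A$, the distribution function of such a sum runs through partial sums of an orthogonal series. The Rademacher–Menshov inequality [see Kashin and Saakyan (1989)] states that, for orthonormal $\phi_1,\dots,\phi_p$,
$$\mathbb E\max_{m\le p}\Bigl(\sum_{i\le m}c_i\phi_i\Bigr)^2\le(2+\log_2p)^2\sum_ic_i^2.$$
Here $p\le n^l/l!$, and (13) follows.

Now expand $(\sum_j\chi_j)^{\star k}$ by the multinomial formula. Group the terms by the set $I$ of indices with exponent $k_j\ge2$ and by these exponents. With $l=k-\sum_{j\in I}k_j\ge0$,
$$n^k\,\mathbb E\|E_n^{\star k}\|_0\le k!\sum_{I,(k_j)}\ \prod_{j\in I}\frac{2^{k_j}}{k_j!}\cdot\frac{L\,2^ln^{l/2}}{\sqrt{l!}}.$$
Let $u=\sqrt{k/n}\le1$. Multiply each term by $u^{-k}u^l\prod_Iu^{k_j}=1$, and then drop the constraint linking $l$ to the $k_j$. The right side is at most
$$k!\,L\,2^ku^{-k}\Bigl(1+\sum_{i\ge2}\frac{u^i}{i!}\Bigr)^n\sum_{l\ge0}\frac{k^{l/2}}{\sqrt{l!}}.$$
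The $n$th power is at most $(1+u^2)^n\le e^k$. By the Cauchy–Schwarz inequality with weights $2^{-l}$, the last sum is at most $\sqrt2e^k$. Finally, $k!\le k^k$ and $2e^2<15$. $\square$

Let $R_d=\exp(\lambda\delta_0-\lambda P_d)$, the convolution inverse of $Q_d$.

**Lemma 5.** *For $\tau\ge0$ we have $|R_d^{\star k}|_\tau^{1/k}\to1/d(\tau)$. The function $-\log d$ is finite, continuous, convex and nonincreasing on $[0,\infty)$.*

*Proof.* Multiplication by $e^{-\tau x}$ respects convolution and maps $R_d$ into the algebra $\ell_1(\mathbb R)$ of finite atomic measures. The maximal ideal space of this algebra is the Bohr compactification, in which the characters $x\mapsto e^{-itx}$ are dense [Rudin (1962), Chapter 1]. The spectral radius is therefore $\sup_t|\tilde R_d(\tau+it)|=1/d(\tau)$, which proves the first claim.

Each function $\tau\mapsto k^{-1}\log|R_d^{\star k}|_\tau$ is convex and nonincreasing, hence so is the limit. Finiteness and continuity follow from $-\log d(\tau)=\lambda-\lambda\inf_t\operatorname{Re}\tilde P_d(\tau+it)$. $\square$

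*Proof of Theorem 1(a).* Choose $\beta$ with $\tilde Q_c(\tau)<\beta<d(\tau)$, and let $A_n=Q_n-Q_d$. By (12) and the law of large numbers, $|A_n|_\tau\le\beta$ w.h.p. By Lemma 5, the series
$$M_n-M=\sum_{k\ge1}\frac{(-1)^{k+1}}kR_d^{\star k}\star\bigl(A_n^{\star k}-Q_c^{\star k}\bigr),\qquad R=\sum_{k\ge1}(-1)^{k+1}R_d^{\star k}\star Q_c^{\star(k-1)}$$
then converge in $|\cdot|_\tau$. In particular $|\nu_n|_\tau<\infty$, so $F_n\in D(\tau)$. Since $A_n-Q_c=E_n$,
$$A_n^{\star k}-Q_c^{\star k}-kQ_c^{\star(k-1)}\star E_n=E_n^{\star2}\star\sum_{j=0}^{k-2}(k-1-j)A_n^{\star j}\star Q_c^{\star(k-2-j)}.$$
By (10), w.h.p.,
$$\|\rho_n\|_\tau\le\|E_n^{\star2}\|_0\sum_{k\ge2}\frac{k-1}2\,\beta^{k-2}\,|R_d^{\star k}|_\tau.$$
The sum is finite, and $\|E_n^{\star2}\|_0=O_{\mathbb P}(n^{-1}\log n)$ by Lemma 4. Now use (11). $\square$

All the negative results rest on the following deterministic lemma.

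**Lemma 6.** *Let $0<r<\sigma$, $t\in\mathbb R$ and $\delta>0$. Suppose that $|\tilde Q_n|\ge\delta$ on the circle with center $\sigma+it$ and radius $r$, and that $\tilde Q_n$ has a zero inside it. Then, for all $X\ge1$, both*
$$(1+|t|)\Bigl(1+\sup_{x\le X}|\nu_n(x)|\Bigr)\qquad\text{and}\qquad1+|\nu_n|([0,X])$$
*are at least $c\,\delta X^{-1}e^{(\sigma-r)X}$, where $c>0$ depends only on $\sigma$ and $r$.*

*Proof.* Write $\mu^\sharp(dx)=x\mu(dx)$. Differentiating $\tilde Q_n=\exp(\tilde M_n)$ gives the Panjer identity $Q_n^\sharp=\nu_n^\sharp\star Q_n$. Let $\mu$ be the restriction of $\nu_n^\sharp$ to $[0,X]$, and put $\Lambda=\mu\star Q_n-Q_n^\sharp$.

The measure $\Lambda$ vanishes on $[0,X]$, and $\tilde\Lambda=\tilde\mu\tilde Q_n+\tilde Q_n'$. Since $\tilde\mu$ is entire, the argument principle gives
$$2\pi\le\Bigl|\oint\frac{\tilde Q_n'}{\tilde Q_n}\Bigr|=\Bigl|\oint\frac{\tilde\Lambda}{\tilde Q_n}\Bigr|\le\frac{2\pi r}\delta\max|\tilde\Lambda|,$$
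where the integrals and the maximum are over the circle.

We bound $\tilde\Lambda$ there in two ways, using that $Q_n$ has mass at most $2$. Let $m=\sup_{x\le X}|\nu_n(x)|$. Partial integration gives $\|\mu\|_0\le2Xm$, so $|\Lambda(x)|\le4Xm+2x$. Hence
$$|\tilde\Lambda(\theta)|=\Bigl|\theta\int_X^\infty e^{-\theta x}\Lambda(x)\,dx\Bigr|\le C(1+|t|)(1+m)Xe^{-(\sigma-r)X}.$$
Alternatively, $|\Lambda|\le|\mu|\star Q_n+Q_n^\sharp$ on $(X,\infty)$ gives
$$|\tilde\Lambda(\theta)|\le C\bigl(1+|\nu_n|([0,X])\bigr)Xe^{-(\sigma-r)X}.\qquad\square$$

**Lemma 7.** *Almost surely, for all $t_0\in\mathbb R$ and all complex $z_1,\dots,z_n$ of modulus one, the function*
$$\ell_n(\theta)=\tilde Q_{n,d}(\theta+it_0)+\frac1n\sum_{j:\,Y_j\notin\mathcal A}z_je^{-\theta Y_j}$$
*is a uniform limit on $\operatorname{Re}\theta\ge0$ of translates $\tilde Q_n(\theta+it)$, $t\in\mathbb R$.*

*Proof.* Kronecker's theorem states that a point $(u_j)$ of the torus lies in the closure of $\{(e^{-itY_j})_j:t\in\mathbb R\}$ if every integer relation $\sum k_jY_j=0$ implies $\prod u_j^{k_j}=1$. The rational span of $\mathcal A$ is countable and $Q_c$ has no atoms. So, almost surely, every such relation has $k_j=0$ whenever $Y_j\notin\mathcal A$. Take $u_j=e^{-it_0Y_j}$ for $Y_j\in\mathcal A$, and $u_j=z_j$ otherwise. $\square$

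*Proof of Theorem 1(b).* Choose $t_n$ and $u_n$ with $|u_n|=1$ such that
$$u_n\tilde Q_d(\tau+it_n)\in[d(\tau),d(\tau)+1/n].$$
We have $\tilde Q_{n,d}(\tau+it_n)-\tilde Q_d(\tau+it_n)=O_{\mathbb P}(n^{-1/2})$ and $d(\tau)>0$. Therefore
$$S_n(\tau)-|\tilde Q_{n,d}(\tau+it_n)|=\frac1n\sum_j\zeta_{nj}+O_{\mathbb P}(n^{-1}),\tag{14}$$
where $\zeta_{nj}$ is the $\pi_j$-integral of
$$y\mapsto e^{-\tau y}1_{\{y\notin\mathcal A\}}-\operatorname{Re}\bigl(u_ne^{-(\tau+it_n)y}\bigr)1_{\{y\in\mathcal A\}}.$$
For each $n$ these variables are independent and identically distributed. They are uniformly bounded, with mean $\tilde Q_c(\tau)-d(\tau)+O(1/n)$. If $\tilde Q_c(\tau)>d(\tau)$, then (14) is positive w.h.p.

In the case of equality, the variances are bounded away from zero. For unknown $\lambda$ this is because the mean tends to $0$ while $\zeta_{nj}=e^{-\tau Y_j}$ on $\{Y_j\notin\mathcal A\}$. For known $\lambda$, the value of $\zeta_{nj}$ on that event exceeds its constant value on $\{Y_j=0\}$ by $e^{-\tau Y_j}$. By the central limit theorem, (14) is then positive with probability tending to $1/2$.

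Suppose that (14) is positive and that $|\tilde Q_{n,d}(\tau+it_n)|>1/n$; the latter holds w.h.p. By continuity there is a $\sigma>\tau$ with
$$1/n<|\tilde Q_{n,d}(\sigma+it_n)|<S_n(\sigma).$$
The sums $n^{-1}\sum_{Y_j\notin\mathcal A}z_je^{-\sigma Y_j}$ with $|z_j|=1$ form a connected, rotation invariant set. It contains $S_n(\sigma)$ and, by a greedy choice of signs, a point of modulus at most $1/n$. So we can choose the $z_j$ in Lemma 7, with $t_0=t_n$, such that $\ell_n(\sigma)=0$.

The function $\ell_n$ is not identically zero, since $\ell_n(+\infty)=q_n$. By Hurwitz's theorem, $\tilde Q_n$ has a zero with real part greater than $\tau$. Apply Lemma 6 to a small circle around this zero and let $X\to\infty$. This gives $\|\nu_n\|_\tau=\infty$. $\square$

## 5. Proof of Theorem 2

Fix $\sigma_1>0$ with $2e^{2\lambda}(\tilde Q(\sigma_1)-e^{-\lambda})<1/e$. Since $|R|_0\le e^{2\lambda}$, the law of large numbers shows that, w.h.p.,
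$$|\Delta_n|_{\sigma_1}\le1/e\qquad\text{and}\qquad|Q_n^\circ|_{\sigma_1}/q_n\le1/e.\tag{15}$$
On this event
$$\rho_n=\sum_{k\ge2}\frac{(-1)^{k+1}}k\Delta_n^{\star k},$$
with convergence in $|\cdot|_{\sigma_1}$. Moreover, for all $K,\xi>0$,
$$\sum_{k>Kn}\ \sup_{x\le\xi n}|\Delta_n^{\star k}(x)|\le2e^{n(\sigma_1\xi-K)}.\tag{16}$$

Put $\varepsilon=(30e^{2\lambda})^{-2}$. For $2\le k\le\varepsilon n$ we have $15e^{2\lambda}\sqrt{k/n}\le1/2$. Thus (10) and Lemma 4 give
$$\sum_{2\le k\le\varepsilon n}\frac1k\,\mathbb E\|\Delta_n^{\star k}\|_0\le C\log n\sum_{k\ge2}\frac kn\,2^{-k}=O(n^{-1}\log n).\tag{17}$$
Part (a) follows, for any $\xi<\varepsilon/\sigma_1$, from (11), (17) and (16) with $K=\varepsilon$.

For (b), let $\sigma=\tau_*/2$ and choose $t_0$ with $|\tilde Q_d(\sigma+it_0)|<\tilde Q_c(\sigma)$. Then $z=-\tilde Q_d(\sigma+it_0)/\tilde Q_c(\sigma)$ is the average of two numbers of modulus one. Use these alternately as $z_1,z_2,\dots$ in Lemma 7.

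By (12), the law of large numbers and equicontinuity, $\ell_n$ converges in probability, locally uniformly on $\operatorname{Re}\theta>0$, to
$$\ell(\theta)=\tilde Q_d(\theta+it_0)+z\tilde Q_c(\theta).$$
We have $\ell(\sigma)=0$ and $\ell(+\infty)=e^{-\lambda}$. So there are $r\le\sigma/2$ and $\delta>0$ with $|\ell|\ge2\delta$ on $|\theta-\sigma|=r$. By Lemma 7 and Rouché's theorem, w.h.p. the assumptions of Lemma 6 hold for some $t$. Hence, w.h.p.,
$$1+|\nu_n|([0,\xi n])\ge c\,(\xi n)^{-1}e^{\sigma\xi n/2}.$$

It remains to pass from total variation to the supremum. By (15), the terms of (3) with $k>\sigma_1\xi n$ have total variation at most $2$ on $[0,\xi n]$. The other terms are carried by a set of at most
$$\binom{n+\lfloor\sigma_1\xi n\rfloor}{n}\le\bigl(e(1+\sigma_1\xi)\bigr)^n$$
points. Each atom of $\nu_n$ in $[0,\xi n]$ has modulus at most $2\sup_{x\le\xi n}|\nu_n(x)|$. Therefore
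$$|\nu_n|([0,\xi n])\le2+2\bigl(e(1+\sigma_1\xi)\bigr)^n\sup_{x\le\xi n}|\nu_n(x)|.$$
Since $\lambda_n\to\lambda$ in probability, (b) holds for any $\xi$ with $\sigma\xi/2>2+\log(1+\sigma_1\xi)$. $\square$

## 6. Proof of Theorem 3

The derivative $\partial_sB(s,\sigma)$ increases continuously from $0$ to $\tilde Q_c(\sigma)$. Hence $J(\sigma)<\infty$ for $\sigma<\tau_*$. Together with (9), this gives $0<\kappa<\infty$. By (7), $\psi(\xi)>0$ for $\xi>\kappa$. By (9),
$$\psi(\xi)\le-(1-\xi/\kappa)\,d(0)^2<0\qquad\text{for }\xi<\kappa.$$

The Fourier assumption enters only through the next lemma.

**Lemma 8.** *For $\sigma\ge0$, both $\tilde P_c(\sigma+it)$ and $\tilde Q_c(\sigma+it)$ tend to $0$ as $|t|\to\infty$.*

*Let $g(y,\varphi,\varphi')$ be bounded and measurable, and $2\pi$-periodic and Lipschitz in $\varphi,\varphi'$, uniformly in $y$. Let $\bar g(y)$ be its average over $\varphi,\varphi'$. For each $\eta>0$ there is a $p$ such that*
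$$\Bigl|\int g(y,ty,t'y)\,Q_c(dy)-\int\bar g\,dQ_c\Bigr|\le\eta$$
*whenever $|jt+j't'|\ge p$ for all integer pairs $(j,j')\ne(0,0)$ with $|j|,|j'|\le p$. In particular, if $g$ does not depend on $\varphi'$, the difference tends to $0$ as $|t|\to\infty$.*

*Proof.* The finite measures whose Fourier transforms vanish at infinity form a closed convolution ideal. It contains $P_c$, and hence $Q_c=Q_d\star(\exp(\lambda P_c)-\delta_0)$. It is stable under multiplication by bounded measurable functions, because trigonometric polynomials are dense in $L^1$ of any finite measure. This proves the first claim.

For the second, approximate $g$ uniformly by a Fejér mean $\sum h_{jj'}(y)e^{i(j\varphi+j'\varphi')}$, which has $h_{00}=\bar g$. Then use the same stability for each of the finitely many other terms. $\square$

For given $s,\sigma>0$, put $a(y)=e^{-\sigma y}1_{\{y\notin\mathcal A\}}$ and
$$w_{t,\varphi}(y)=\exp\bigl(s\,a(y)\cos(ty-\varphi)-b(s\,a(y))\bigr).\tag{18}$$
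By Lemma 8, $\mathbb Ew_{t,\varphi}(Y_1)\to1$ as $|t|\to\infty$.

### 6.1. The upper bound

In view of (16) and (17), only the terms $\Delta_n^{\star k}$ with $k$ of order $n$ remain to be bounded. We use a variant of the smoothing inequality of Esseen (1945).

**Lemma 9.** *Let $\mu$ and $N$ be finite measures with $|\mu|\le N$. For $\sigma>0$ and $T\ge1$,*
$$\|\mu\|_\sigma\le C_\sigma\Bigl\{\int_{-T}^T\Bigl(\frac{|\tilde\mu(\sigma+it)|}{1+|t|}+\frac{|\tilde N(\sigma+it)|}T\Bigr)dt+\frac{|N|_0}T\Bigr\}.$$

*Proof.* With $h(u)=e^{-\sigma u}1_{\{u\ge0\}}$ we have $e^{-\sigma x}\mu(x)=\int h(x-y)e^{-\sigma y}\mu(dy)$. Let $V$ have density proportional to $(\sin(u/4)/u)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $h_T(u)=\mathbb Eh(u-V/T)$. By Fourier inversion,
$$\Bigl|\int h_T(x-y)e^{-\sigma y}\mu(dy)\Bigr|\le\frac1{2\pi}\int_{-T}^T\frac{|\tilde\mu(\sigma+it)|}{|\sigma+it|}\,dt.$$

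The function $h-1_{[0,\infty)}$ is $\sigma$-Lipschitz. Hence
$$|h(u)-h_T(u)|\le\mathbb P(|V|\ge T|u|)+C/T\le C\phi(Tu)+C/T,$$
where
$$\phi(u)=\int_{-1}^1(1-|t|)^2e^{itu}dt=\frac{4(u-\sin u)}{u^3}\ge\frac c{1+u^2}.$$
Finally, $\int\phi(T(x-y))e^{-\sigma y}N(dy)\le T^{-1}\int_{-T}^T|\tilde N(\sigma+it)|\,dt$. $\square$

Let $U_n=\exp(-\lambda P_c)\star E_n$, so that $\Delta_n=R_d\star U_n$.

**Proposition 10.** *Fix $s,\sigma,\eta>0$ and $K>\varepsilon$. W.h.p., for all $k$ with $\varepsilon n\le k\le Kn$,*
$$\|U_n^{\star k}\|_\sigma\le\Bigl(\frac k{ens}\Bigr)^ke^{n(B(s,\sigma)+\eta)}.$$

*Proof.* The measure $N_n=\exp(\lambda P_c)\star|E_n|$ dominates $|U_n|$ and has mass at most $2e^\lambda$. Put $\beta=\varepsilon/(es)$, so that $\beta\le k/(ens)$. We apply Lemma 9 to $U_n^{\star k}$ and $N_n^{\star k}$, with $T=\max(e,2e^\lambda/\beta)^{Kn}$.

Choose a finite set $\Phi$ of angles such that $|z|\le\eta+\max_{\varphi\in\Phi}\operatorname{Re}(e^{i\varphi}z)$ for $|z|\le1$. Note that $|E_n|=|Q_{n,d}-Q_d|+Q_{n,c}+Q_c$ and $|S_n(\sigma+it)|\le1$. By (12) and Lemma 8 there is a $t_1\ge1$ with the following two properties:

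- $\mathbb Ew_{t,\varphi}(Y_1)\le e^\eta$ for all $|t|\ge t_1$ and $\varphi\in\Phi$;
- w.h.p., both $|\tilde U_n(\sigma+it)|$ and $|\tilde N_n(\sigma+it)|$ are at most $|S_n(\sigma+it)|+\eta$ for all $|t|\ge t_1$.

For $|t|\le t_1$ we have, uniformly and w.h.p.,
$$|\tilde U_n(\sigma+it)|\le e^\lambda\sigma^{-1}|\sigma+it|\,\|E_n\|_0\le\beta.$$
Also $(2e^\lambda)^k/T\le\beta^k$. So Lemma 9 gives, w.h.p. for all $k$ in the range,
$$\|U_n^{\star k}\|_\sigma\le C\beta^k+C\int_{t_1\le|t|\le T}\bigl(|S_n(\sigma+it)|+\eta\bigr)^k\frac{dt}{|t|}.$$

Use $u^k\le(k/(ens))^ke^{nsu}$, valid for $u\ge0$, together with (18). This gives
$$\bigl(|S_n(\sigma+it)|+\eta\bigr)^k\le\Bigl(\frac k{ens}\Bigr)^k\exp\Bigl(2ns\eta+\sum_jb(sa(Y_j))\Bigr)\sum_{\varphi\in\Phi}\prod_jw_{t,\varphi}(Y_j).$$
W.h.p., $\sum_jb(sa(Y_j))\le n(B(s,\sigma)+\eta)$. The integral of $\sum_\varphi\prod_jw_{t,\varphi}(Y_j)$ against $dt/|t|$ does not depend on $k$. Its expectation is at most $Ce^{\eta n}\log T=O(ne^{\eta n})$, so it is at most $e^{2\eta n}$ w.h.p.

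Since $B\ge0$, this proves the assertion with $(2s+4)\eta$ in place of $\eta$. As $\eta$ is arbitrary, the proposition follows. $\square$

We now choose $s$ and $\sigma$ depending on $\alpha=k/n$. Let
$$\gamma=\max\{\psi(\xi),\,-\varepsilon\log2,\,-d(0)^2/4\}.$$

**Lemma 11.** *For all $\alpha\ge\varepsilon$ and $\eta>0$ there are $s,\sigma>0$ with*
$$\sigma\xi+\alpha\log\frac\alpha{es\,d(\sigma)}+B(s,\sigma)<\gamma+\eta.\tag{19}$$

*Proof.* Let $b^*(v)=\sup_{u\ge0}(uv-b(u))$, so that $b^*(v)\ge v^2$ for $v\ge0$. For measurable $m:[0,\infty)\to[0,1)$ put
$$S^m(\theta)=\int m(y)e^{-\theta y}Q_c(dy),\qquad H(m)=\int b^*(m(y))\,Q_c(dy).$$
On the convex set of those $m$ with $S^m(0)>0$ and $H(m)<\infty$, and for $\sigma\in[0,\tau_*]$, define
$$f(\sigma,m)=\sigma\xi+\alpha\log\frac{S^m(\sigma)}{d(\sigma)}-H(m).$$
This function is concave in $m$. By Hölder's inequality and Lemma 5, it is continuous and convex in $\sigma$. For such a function on the product of a compact interval and a convex set, the minimax theorem of Fan (1953) gives $\min_\sigma\sup_mf=\sup_m\min_\sigma f$.

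We claim that $\min_\sigma f(\sigma,m)\le\gamma$ for every $m$. Suppose first that $S^m(0)\le d(0)$. Since $H(m)\ge S^m(0)^2$ by Jensen's inequality,
$$f(0,m)\le\alpha\log\frac{S^m(0)}{d(0)}-S^m(0)^2.$$
This is at most $-\varepsilon\log2$ if $S^m(0)\le d(0)/2$, and at most $-d(0)^2/4$ otherwise.

Suppose next that $S^m(0)>d(0)$. As $S^m(\tau_*)<\tilde Q_c(\tau_*)=d(\tau_*)$, there is a $\sigma\in(0,\tau_*)$ with $S^m(\sigma)=d(\sigma)$. For all $s\ge0$,
$$b^*(m(y))\ge m(y)\,se^{-\sigma y}-b(se^{-\sigma y}).$$
Integration gives $H(m)\ge J(\sigma)$, so $f(\sigma,m)\le\psi(\xi)$. The claim follows.

Hence there is a $\sigma\in[0,\tau_*]$ with $f(\sigma,m)\le\gamma$ for all $m$. Choose $s>0$ with $s\,\partial_sB(s,\sigma)=\alpha$, and take $m(y)=b'(se^{-\sigma y})$. Then $S^m(\sigma)=\alpha/s$ and $H(m)=\alpha-B(s,\sigma)$. So $f(\sigma,m)$ equals the left side of (19). If $\sigma=0$, increase it slightly. $\square$

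Take $K=\sigma_1\xi+1$. The left side of (19) is continuous in $\alpha$, so finitely many pairs $(s,\sigma)$ serve all $\alpha\in[\varepsilon,K]$. For each of these pairs and all large $n$, Lemma 5 gives $|R_d^{\star k}|_\sigma\le d(\sigma)^{-k}e^{\eta n}$ for all $k\le Kn$.

Combining this with Proposition 10 and (19), we obtain, w.h.p. for all $\varepsilon n\le k\le Kn$,
$$\sup_{x\le\xi n}|\Delta_n^{\star k}(x)|\le e^{\sigma\xi n}\,|R_d^{\star k}|_\sigma\,\|U_n^{\star k}\|_\sigma\le e^{n(\gamma+3\eta)}.$$
Together with (16) and (17), this shows that w.h.p.
$$\sup_{x\le\xi n}|\rho_n(x)|\le O_{\mathbb P}(n^{-1}\log n)+Kn\,e^{n(\gamma+3\eta)}.$$
If $\xi<\kappa$, then $\gamma<0$, and part (a) follows from (11). If $\xi>\kappa$, then $\gamma=\psi(\xi)$, and we obtain the upper bound in part (b).

### 6.2. The lower bound

We need a zero of $\tilde Q_n$ at the height predicted by $J$. A second moment argument produces one with a probability that decays at a small exponential rate. Concentration then raises this probability to nearly one, a device taken from Frieze (1990).

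**Proposition 12.** *Let $0<\sigma<\tau_*$ and $\eta>0$, and put $T=e^{n(J(\sigma)+\eta)}$. There are $0<r<\min(\sigma,\eta)$ and $\delta>0$ such that, w.h.p., the assumptions of Lemma 6 hold for some $t\in[0,T]$.*

*Proof. Step 1: a target function.* The function $v\mapsto\sup_s(sv-B(s,\sigma))$ is finite and convex, hence continuous, on $(0,\tilde Q_c(\sigma))$. This interval contains $d(\sigma)$. We can therefore choose $t_0$ and $s>0$ such that
$$v:=|\tilde Q_d(\sigma+it_0)|=\partial_sB(s,\sigma),\qquad H:=sv-B(s,\sigma)\le J(\sigma)+\eta/3.$$
Let $m(y)=b'(se^{-\sigma y})$, so that $S^m(\sigma)=v$. Choose $\varphi$ with $e^{-i\varphi}v=-\tilde Q_d(\sigma+it_0)$. Then
$$\ell(\theta)=\tilde Q_d(\theta+it_0)+e^{-i\varphi}S^m(\theta)$$
satisfies $\ell(\sigma)=0$ and $\ell(+\infty)=e^{-\lambda}$. Choose $r<\min(\sigma,\eta)$ and $\delta>0$ with $|\ell|\ge4\delta$ on the circle $\Gamma=\{|\theta-\sigma|=r\}$.

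Let
$$\mathcal T=\Bigl\{t\ge0:\int|e^{-ity}-e^{-it_0y}|\,Q_d(dy)\le\delta\Bigr\}.$$
The integral is a uniformly continuous, almost periodic function of $t$ that vanishes at $t_0$. So it is at most $\delta/2$ on a relatively dense set, and $\mathcal T$ has positive lower Lebesgue density. Define
$$D_n(t)=\sup_{\theta\in\Gamma}|S_n(\theta+it)-e^{-i\varphi}S^m(\theta)|,\qquad D_n=\inf_{t\in\mathcal T\cap[0,T]}D_n(t).$$
It suffices to prove that $D_n<\delta$ w.h.p. Indeed, by (12) there is then, w.h.p., a $t\in[0,T]$ with $|\tilde Q_n(\theta+it)-\ell(\theta)|\le3\delta$ on $\Gamma$, and Rouché's theorem applies.

*Step 2: a change of measure.* Write $w_t=w_{t,\varphi}$ and $W_t=\prod_jw_t(Y_j)$, and let
$$\Omega_t=\bigl\{D_n(t)\le\delta/2,\ W_t\le e^{n(H+\eta/3)}\bigr\}.$$
Under $\mathbb P_t$, let the $Y_j$ be independent with $Q$-density $w_t/\mathbb Ew_t(Y_1)$.

The probability density on the circle proportional to $e^{u\cos(\vartheta-\varphi)}$ gives $e^{-i\vartheta}$ the mean $e^{-i\varphi}b'(u)$. Hence, by Lemma 8, as $t\to\infty$,
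$$\mathbb E_t\bigl[1_{\{Y_1\notin\mathcal A\}}e^{-(\theta+it)Y_1}\bigr]\to e^{-i\varphi}S^m(\theta)\quad(\theta\in\Gamma),\qquad\mathbb E_t\log w_t(Y_1)\to H.$$
These random variables are uniformly bounded. The functions $S^m$ and $\theta\mapsto S_n(\theta+it)$ are Lipschitz on $\Gamma$, uniformly in $t$, $n$ and the sample. Chebyshev's inequality on a finite net of $\Gamma$ therefore gives $t_1$ and $n_1$ with $\mathbb P_t(\Omega_t)\ge1/2$ for all $t\ge t_1$ and $n\ge n_1$.

Put $\epsilon=\delta^2/200$, and enlarge $t_1$ so that $|\log\mathbb Ew_t(Y_1)|\le\epsilon$ for $t\ge t_1$.

*Step 3: the second moment.* Let $\Xi=\int_{\mathcal T\cap[t_1,T]}W_t1_{\Omega_t}\,dt$. By Step 2, $\mathbb E\,\Xi\ge cTe^{-\epsilon n}$ for large $n$.

By Lemma 8, $\mathbb E[w_t(Y_1)w_{t'}(Y_1)]\le e^\epsilon$ unless $(t,t')$ lies in one of finitely many fixed strips. These strips cover an area of at most $CT$ in $[0,T]^2$. On them we use $W_{t'}1_{\Omega_{t'}}\le e^{n(H+\eta/3)}$. Thus, for large $n$,
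$$\mathbb E\,\Xi^2\le T^2e^{\epsilon n}+CT\,e^{n(H+\eta/3)}e^{\epsilon n}\le2T^2e^{\epsilon n}.$$
It follows that
$$\mathbb P(D_n\le\delta/2)\ge\mathbb P(\Xi>0)\ge\frac{(\mathbb E\,\Xi)^2}{\mathbb E\,\Xi^2}\ge ce^{-3\epsilon n}.\tag{20}$$

*Step 4: concentration.* Changing one observation changes $D_n$ by at most $2/n$. By the bounded differences inequality of McDiarmid (1989), $D_n$ deviates from its mean by $u$ or more in a given direction with probability at most $e^{-nu^2/2}$.

If $\mathbb ED_n>3\delta/4$, the left side of (20) is thus at most $e^{-n\delta^2/32}$. This is impossible for large $n$, since $3\epsilon<\delta^2/32$. Hence $\mathbb ED_n\le3\delta/4$ eventually, and the same inequality gives $D_n<\delta$ w.h.p. $\square$

Now let $\xi>\kappa$. Proposition 12 and Lemma 6 show that, w.h.p.,
$$1+\sup_{x\le\xi n}|\nu_n(x)|\ge c\,n^{-1}\exp\bigl(n((\sigma-\eta)\xi-J(\sigma)-\eta)\bigr).$$
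By the choice of $\sigma$ and $\eta$, the coefficient of $n$ in the exponent can be brought arbitrarily close to $\psi(\xi)>0$. Since $\lambda_n\to\lambda$ in probability and $0\le F\le1$, this is the lower bound in part (b). $\square$

## 7. Comments

### 7.1. Stopping the estimator

For integer data, Buchmann and Grübel (2003, Section 6.3) suggest stopping the inversion at the largest observation. Theorem 2 justifies the same rule for general data.

**Corollary 13.** *Suppose that $P$ has a finite mean, and let $x_n=\max_{j\le n}Y_j$. Then $\sqrt n\,(F_n(\cdot\wedge x_n)-F)$ converges in distribution to $Z$ in the unweighted space $D(0)$. If only $1-F(x)=o(x^{-1/2})$ is assumed, the same holds with $x_n=\xi n$, for any $\xi$ that satisfies (6).*

*Proof.* In both cases $x_n\to\infty$, and w.h.p. $x_n\le\xi n$ for a $\xi$ satisfying (6). Also $\sqrt n(1-F(x_n))\to0$ in probability. In the first case these facts follow from $x_n/n\to0$ and
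$$(1-e^{-\lambda})(1-F(x_n))\le Q((x_n,\infty))=O_{\mathbb P}(1/n).$$
By (6), w.h.p.,
$$\bigl\|\sqrt n(F_n(\cdot\wedge x_n)-F)-Z_n\bigr\|_0\le o_{\mathbb P}(1)+\sup_{x\ge x_n}|Z_n(x)-Z_n(x_n)|.$$
The last term tends to $0$ in probability, because $Z_n$ converges in $D(0)$ to a tight limit whose paths converge at infinity. $\square$

The corollary allows arbitrary atoms and singular parts, which Coca (2018) does not. It does not contain his theorem, which covers heavier tails, negative jumps and a drift.

### 7.2. Concluding remarks

Theorem 3 makes no claim at $\xi=\kappa$. If the Fourier transform of $P_c$ does not vanish at infinity, Theorem 2 gives the order $n$ of the breakdown point when $\tau_*>0$, but we do not know whether a sharp constant exists. In the boundary case $\tilde Q_c(0)=d(0)$ we have not determined the longest admissible interval.

Finally, the negative results concern the estimator (3) computed from unrounded data. They are not lower bounds for other estimators.
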